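\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\DM}{D_{\mathcal{M}}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{On the Composite Quantum Stein's Lemma in Any Dimension\\ and the Speed of Its Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berta, Brand\~ao and Hirche expressed the error exponent $E$ for testing two closed convex sets of iid states in finite dimension as a regularized relative entropy $\lim_n d_n/n$. We extend their theorem, with a strong converse, to arbitrary sets of normal states on any von Neumann algebra, where the formula is read with weak$^*$ closures. The closures can be omitted if the null set is compact and each null state has finite relative entropy to some alternative state. Under these two conditions, and for a closed convex alternative set, we determine how fast the regularization converges. The excess $d_n-nE$ is non-negative, non-decreasing and at most $\log(1+nE)+4$, which is optimal up to the additive constant. In finite dimension it is at most $\frac12\log n+O(1)$, and a qubit example attains this. If in addition the null states have full rank, there is a dichotomy: the excess either vanishes for all $n$ or is of exact order $\log n$.
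\end{abstract}

\section{Overview of results}\label{sec:intro}

In asymmetric hypothesis testing we receive $n$ copies of a quantum system and have to decide which of two hypotheses describes them. We describe the system by a von Neumann algebra $\fM$, for example the bounded operators on a Hilbert space of finite or infinite dimension.\footnote{Logarithms are natural and tensor products are spatial. We write $\rho(X)$ for the expectation of $X$ in the state $\rho$, and identify normal states with density operators where these exist.} For non-empty sets $\cS$ and $\cT$ of normal states we consider the following discrimination problem.

\begin{description}
\item[Null hypothesis:] the state is $\rho^{\otimes n}$ for some $\rho\in\cS$.
\item[Alternative hypothesis:] the state is $\sigma^{\otimes n}$ for some $\sigma\in\cT$.
\end{description}

A test is an operator $0\leq M\leq1$ in $\fM^{\otimes n}$, associated with accepting the null hypothesis. Its Type 1 and Type 2 errors are
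\begin{align}
\alpha_n(M):=\sup_{\rho\in\cS}\rho^{\otimes n}(1-M)\quad\text{and}\quad\beta_n(M):=\sup_{\sigma\in\cT}\sigma^{\otimes n}(M)\,,
\end{align}
and for $\eps\in(0,1)$ the optimal error exponent is
\begin{align}
\zeta(n,\eps):=-\frac1n\log\inf\big\{\beta_n(M)\,\big|\,\alpha_n(M)\leq\eps\big\}\,.
\end{align}

For two fixed states in finite dimension, $\zeta(n,\eps)$ tends to the quantum relative entropy $D(\rho\|\sigma)$ \cite{HP91,ON00}. Composite null hypotheses were treated in \cite{Hay02,BDKSSS05}. Berta, Brand\~ao and Hirche \cite[Theorem 1.1]{BBH21} allowed both hypotheses to be composite. Let $\cT_n$ be the convex hull of $\{\sigma^{\otimes n}|\sigma\in\cT\}$ and\footnote{For closed $\cT$ in finite dimension, $\cT_n$ is compact and contains all integrals $\int\sigma^{\otimes n}\dd\mu(\sigma)$, by Carath\'eodory's theorem.}
\begin{align}\label{eq:dn}
d_n:=\inf_{\rho\in\cS,\;\tau\in\cT_n}D\big(\rho^{\otimes n}\big\|\tau\big)\,.
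\end{align}
They proved that the asymptotic error exponent for $\eps\to0$ is $\lim_nd_n/n$, assuming finite dimension, closed convex sets, and $\supp\rho\subseteq\supp\sigma$ for all $\rho\in\cS$ and $\sigma\in\cT$. They also showed that the limit can be smaller than $d_1$ (see also \cite{MSW22}). Lami \cite{Lami25} removed the convexity and support conditions, and Fang, Cao, Cheng, Gao and Hayashi \cite{FCCGH26} proved the strong converse. Both of these works are finite-dimensional.

Beyond finite dimension, the closest quantum result is due to Gao \cite{Gao26}. It concerns a single null state and convex alternatives that are closed under tensor products, a property that the sets $\cT_n$ lack. For classical distributions with $\cS$ a singleton and $\cT$ arbitrary, the exponent and the strong converse were found in \cite{RR26,DS26}.

Our main result needs no assumption on $\fM$, $\cS$ or $\cT$. Let $\bar\cS_n$ and $\bar\cT_n$ be the weak$^*$ closures of $\{\rho^{\otimes n}|\rho\in\cS\}$ and of $\cT_n$ among all states on $\fM^{\otimes n}$, normal or not. We set
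\begin{align}
\bar d_n:=\inf_{\omega\in\bar\cS_n,\;\tau\in\bar\cT_n}D(\omega\|\tau)\,,
\end{align}
with $D$ as recalled in Lemma \ref{lem:facts}. For closed sets in finite dimension we have $\bar d_n=d_n$. We also use the following condition, which is implied by the assumptions of \cite{BBH21}:
\begin{align}\label{eq:C}\tag{C}
\text{$\cS$ is norm compact, and every $\rho\in\cS$ has $D(\rho\|\sigma)<\infty$ for some $\sigma\in\cT$.}
\end{align}

\begin{theorem}\label{thm:main}
For all non-empty sets $\cS,\cT$ of normal states on a von Neumann algebra and all $\eps\in(0,1)$, the following limits exist in $[0,\infty]$ and agree:
\begin{align}
E:=\lim_{n\to\infty}\zeta(n,\eps)=\lim_{n\to\infty}\frac{\bar d_n}{n}\,.
\end{align}
Under Condition \eqref{eq:C}, $E$ is finite and equals $\lim_nd_n/n$.
\end{theorem}

The closures cannot be omitted in general, even for closed convex sets of classical distributions (Section \ref{sec:closures}).

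We then ask how large $n$ has to be for $d_n/n$ to approximate $E$. Two results are known for convex $\cT$ in finite dimension $d$. They concern the arbitrarily varying version of the problem, which has the same exponent \cite{Lami25}. Fang, Fawzi and Fawzi \cite{FFF26} bounded the regularization error by $O(d^2\log n/n)$. Beigi, Rubboli and Tomamichel \cite{BRT25} gave a single-copy criterion, for a fixed null state, that decides whether regularization is needed. Our second theorem gives sharp upper bounds, together with a lower bound of the same order.

\begin{theorem}\label{thm:speed}
Assume Condition \eqref{eq:C}, let $\cT$ be convex, and set $\delta_n:=d_n-nE$.
\begin{enumerate}[(i)]
\item In any dimension, $0\leq\delta_1\leq\delta_2\leq\cdots$ and
\begin{align}
\delta_n\leq\log(1+nE)+4\,.
\end{align}
For every $n$ and every value $E>0$ there is an instance with $\delta_n\geq\log(1+nE)-6$.
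\item If $\fM$ is a matrix algebra and $\cT$ is closed, then
\begin{align}
\delta_n\leq\tfrac12\log n+O(1)\,.
\end{align}
There is a qubit instance, satisfying all assumptions of \cite{BBH21}, with $|\delta_n-\frac12\log n|\leq6$ for all $n$.
\item If in addition all states in $\cS$ have full rank, then there is $c>0$ such that for all $n\geq1$
\begin{align}
\delta_{n+1}-\delta_n\geq\frac{c\,\delta_1^2}{n}\,.
\end{align}
Hence either $d_n=nE$ for all $n$, or $d_n=nE+\Theta(\log n)$.
\end{enumerate}
\end{theorem}

In the last sentence we used that $d_n\leq nd_1$, that is, $\delta_n\leq n\delta_1$. Part (i) shows that the formula is exact either for one copy or for no finite number of copies. It also shows that the block length needed for a given accuracy depends on $E$ only, and not on the dimension. Part (ii) replaces the coefficient of order $d^2$ by the optimal coefficient $\frac12$. By part (iii), for full-rank null states the error is of order exactly $\log n/n$ whenever regularization is needed at all.

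We prove Theorem \ref{thm:main} in Section \ref{sec:main} and the general bounds of Theorem \ref{thm:speed} in Section \ref{sec:speed}. Section \ref{sec:examples} contains the examples showing optimality, and Section \ref{sec:conclusion} lists open questions. Standard facts and two technical lemmas are collected in Appendix \ref{app}.

\section{Proof of main result}\label{sec:main}

We write $X>0$ for positive invertible elements of the algebra and define
\begin{align}\label{eq:measured}
\DM(\omega\|\tau):=\sup_{X>0}\big\{\omega(\log X)-\log\tau(X)\big\}=\sup_{X>0}\big\{\omega(\log X)+1-\tau(X)\big\}\,.
\end{align}
The two suprema agree by rescaling $X$. In finite dimension this is the measured relative entropy \cite{BFT17}, and in general $0\leq\DM\leq D$. We compare both sides of Theorem \ref{thm:main} with
\begin{align}
m_n:=\inf_{\omega\in\bar\cS_n}\sup_{X\in\cP_n}\omega(\log X)\,,\quad\text{where}\quad\cP_n:=\big\{X>0\,\big|\,\sigma^{\otimes n}(X)\leq1\;\;\forall\sigma\in\cT\big\}\,.
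\end{align}

The converse rests on merging two tests into one element of $\cP_n$. This is a dual version of the mixing of alternative states in \cite{HY25,Gao26}. The principle that achievability can yield a strong converse is from \cite{FCCGH26}.

\begin{proposition}\label{prop:converse}
Let $0\leq a\leq b$ and $\eta,\eps\in(0,1)$. Let $M,M'$ be tests with $\alpha_n(M)\leq\eta$, $\beta_n(M)\leq e^{-a}$ and $\alpha_n(M')\leq\eps$, $\beta_n(M')\leq e^{-b}$. Then
\begin{align}
m_n\geq(1-\eta)a+(1-\eps)(b-a)-\log12\,.
\end{align}
\end{proposition}

\begin{proof}
Let $X:=1+e^aM+e^bM'$, so that $X/3\in\cP_n$. For $s>0$, operator monotonicity of the inverse and convexity of the scalar inverse give
\begin{align}
(X+s)^{-1}\leq\big(1+s+(e^a-1)M\big)^{-1}\leq\frac{1-M}{1+s}+\frac{M}{e^a+s}\,,
\end{align}
and the same holds with $(b,M')$ in place of $(a,M)$. In $\log X=\int_0^\infty[(1+s)^{-1}-(X+s)^{-1}]\dd s$ we use the first bound for $s\leq e^a$ and the second for $s>e^a$. This yields
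\begin{align}
\log X\geq M\log\frac{1+e^a}{2}+M'\log\frac{e^a+e^b}{1+e^a}\geq aM+(b-a)M'-\log4\,.
\end{align}
Every $\omega\in\bar\cS_n$ has $\omega(M)\geq1-\eta$ and $\omega(M')\geq1-\eps$, which proves the claim.
\end{proof}

For achievability we measure blocks of copies, as in \cite{BBH21}. A few blocks are spent on choosing the measurement.

\begin{lemma}\label{lem:achievability}
For $\eps\in(0,1)$ and $k\geq1$ we have $\liminf_n\zeta(n,\eps)\geq m_k/k$.
\end{lemma}

\begin{proof}
Fix real numbers $R<m_k$ and $\eta>0$. The weak$^*$ open sets $\{\omega\,|\,\omega(\log X)>R\}$ with $X\in\cP_k$ cover the compact set $\bar\cS_k$. Choose a finite subcover $X_1,\dots,X_r$ and let $b:=\max_i\|\log X_i\|$.

For large $n$ set $l:=\lfloor\sqrt n\rfloor$ and $N:=\lfloor n/k\rfloor-rl$. Measure each observable $\log X_i$ on $l$ separate blocks of $k$ copies, and let $j$ be the first index with the largest sample mean. Then measure $\log X_j$ on $N$ further blocks, and accept the null hypothesis if this sample mean is at least $R-3\eta$.

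Under $\rho^{\otimes n}$ with $\rho\in\cS$, Chebyshev's inequality shows that all $r+1$ sample means are within $\eta$ of their (conditional) expectations, except with probability $(r/l+1/N)b^2/\eta^2$. In that case $\rho^{\otimes k}(\log X_j)>R-2\eta$ and the test accepts. So the Type 1 error tends to zero.

Under $\sigma^{\otimes n}$ with $\sigma\in\cT$, the last $N$ blocks are independent of $j$, and $\sigma^{\otimes k}(X_i)\leq1$ for all $i$. By Markov's inequality the Type 2 error is at most $e^{-N(R-3\eta)}$. Now let $n\to\infty$, $\eta\to0$ and $R\to m_k$.
\end{proof}

Let $E:=\sup_km_k/k$. Take $\eta\in(0,1)$, and take $0\leq R<E$, or $R=0$ if $E=0$. For all large $n$ there is a test $M$ with $\alpha_n(M)\leq\eta$ and $\beta_n(M)\leq e^{-nR}$, by Lemma \ref{lem:achievability} (for $R=0$ take $M=1$). Proposition \ref{prop:converse} with $M'=M$ and $a=b=nR$ gives $\liminf_nm_n/n\geq(1-\eta)R$. Hence $m_n/n\to E$.

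Suppose now that $E<\infty$ and $\limsup_n\zeta(n,\eps)>E+\gamma$ for some $\gamma>0$. Then Proposition \ref{prop:converse} applies for infinitely many $n$ with $a=nR$ and $b=n(E+\gamma)$. It gives $E\geq(1-\eta)R+(1-\eps)\gamma$, which is false for $R$ close to $E$ and $\eta$ small. We conclude that
\begin{align}\label{eq:operational}
\lim_{n\to\infty}\zeta(n,\eps)=\lim_{n\to\infty}\frac{m_n}{n}=\sup_n\frac{m_n}{n}=E\quad\forall\eps\in(0,1)\,.
\end{align}

It remains to pass from $\DM$ to $D$. In \cite{BBH21} this is done by pinching and Schur--Weyl duality, at a cost that depends on the dimension. We instead cut the spectrum of the relative modular operator $\Delta$ into intervals, following the ideas of pinching \cite{Hay02} and of Li's tests \cite{Li14,PW23}. For normal states $\omega,\tau$, let $L$ be the random variable distributed as $-\log\Delta$ in the vector representing $\omega$, so that $D(\omega\|\tau)=\bE L$ (Lemma \ref{lem:facts}). We write $H$ for the Shannon entropy and set
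\begin{align}
J:=\max\{\lfloor L\rfloor,0\}\quad\text{and}\quad\varphi(x):=x+\log(1+x)+4\,.
\end{align}

\begin{lemma}\label{lem:pinching}
All states $\omega,\tau$ satisfy $D(\omega\|\tau)\leq\varphi(\DM(\omega\|\tau))$. For states on a matrix algebra with $D(\omega\|\tau)<\infty$ we also have $D(\omega\|\tau)\leq\DM(\omega\|\tau)+H(J)+1$.
\end{lemma}

\begin{proof}
We may assume that both states are normal. Indeed, passing to the bidual leaves $D$ unchanged by definition, and it leaves $\DM$ unchanged by Kaplansky's density theorem applied to $\log X$.

Let $J_N:=\min\{J,N\}$ have distribution $(p_j)_{j=0}^N$. The corresponding spectral projections of $\Delta$ decompose the vector $\xi$ of $\omega$ as $\xi=\sum_j\sqrt{p_j}\,u_j$, where we omit terms with $p_j=0$. The $u_j$ are orthonormal, they lie in the closure of $\fM\xi$, and $\|\Delta^{1/2}u_j\|^2\leq e^{-j}$ for $j\geq1$.

By Lemma \ref{lem:facts}(a) there are sequences of operators $a_j\in\fM$ with $a_j\xi\to u_j$ and $\tau(a_ja_j^*)\to\|\Delta^{1/2}u_j\|^2$ for $j\geq1$. To obtain them, approximate $u_j$ in the graph norm of $\Delta^{1/2}$ and multiply $a_j$ on the right by the support projection of $\omega$. For $\eta>0$ let
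\begin{align}
X:=(p_0+\eta)1+\sum_{j\geq1}p_je^ja_ja_j^*\;\geq\;(p_0+\eta)1+\sum_{j\geq1}p_je^j|a_j\xi\rangle\langle a_j\xi|\,.
\end{align}
Along the sequences we have $\limsup\tau(X)\leq1+\eta$, and the right-hand side converges in norm. Operator monotonicity of the logarithm gives $\liminf\omega(\log X)\geq\sum_jp_j\log(p_je^j)$. Letting $\eta\to0$, we find
\begin{align}\label{eq:binned}
y:=\DM(\omega\|\tau)\geq\bE J_N-H(J_N)\,.
\end{align}
Since $L\leq J+1$, the second claim follows by taking $N$ large.

For the first claim assume $y<\infty$ and let $x:=1+\bE J_N$. Equation \eqref{eq:binned} and Lemma \ref{lem:entropy} give $x-\log x\leq y+2$. On the other hand, $\varphi(y)\leq e^2(1+y)$ implies $\varphi(y)-\log\varphi(y)\geq y+2$. As $x-\log x$ is strictly increasing for $x\geq1$, we get $x\leq\varphi(y)$. Now let $N\to\infty$.
\end{proof}

By the minimax Lemma \ref{lem:minimax}, $m_n$ is the infimum of $\DM$ over $\bar\cS_n\times\bar\cT_n$. Lemma \ref{lem:pinching} thus gives $m_n\leq\bar d_n\leq\varphi(m_n)$, and $\bar d_n/n\to E$ follows from Equation \eqref{eq:operational}.

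Under Condition \eqref{eq:C}, the set $\{\rho^{\otimes n}|\rho\in\cS\}$ is norm compact and hence equal to $\bar\cS_n$. The second part of Lemma \ref{lem:minimax} then shows that
\begin{align}\label{eq:sandwich}
m_n=\inf_{\rho\in\cS,\;\tau\in\cT_n}\DM\big(\rho^{\otimes n}\big\|\tau\big)\quad\text{and}\quad m_n\leq d_n\leq\varphi(m_n)\leq\varphi(nE)\,.
\end{align}
Therefore $d_n/n\to E$, and $E\leq d_1<\infty$ because $d_n\leq nd_1$. This proves Theorem \ref{thm:main}.\qed

\section{Speed of the regularization}\label{sec:speed}

Throughout this section Condition \eqref{eq:C} holds and $\cT$ is convex.

\subsection{Bounds in any dimension}

The next lemma says that one more copy always costs at least $E$. We will apply it to states outside $\cT_n$ as well.

\begin{lemma}\label{lem:chain}
Let $\omega$ be a normal state on an auxiliary system $A$ and let $\rho\in\cS$. Let $\tau_{AB}=\sum_{i=1}^r\tau_i\otimes\sigma_i$ with $\sigma_i\in\cT$ and positive normal functionals $\tau_i$ that sum to a state $\tau_A$. Then
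\begin{align}
D(\omega\otimes\rho\|\tau_{AB})\geq D(\omega\|\tau_A)+E\,.
\end{align}
\end{lemma}

\begin{proof}
Let $X\in\cP_k$. Averaging $X$ over permutations keeps it in $\cP_k$ and, by operator concavity, does not decrease $\rho^{\otimes k}(\log X)$. So we may take $X$ permutation invariant.

Let $(i_1,\dots,i_k)$ be a string with empirical distribution $q$. By convexity $\sum_iq_i\sigma_i\in\cT$, so that $(\sum_iq_i\sigma_i)^{\otimes k}(X)\leq1$. When this tensor power is expanded, the permutations of the string have total weight at least $(k+1)^{-r}$ \cite[Section 11.1]{CT06}. Hence $(\sigma_{i_1}\otimes\cdots\otimes\sigma_{i_k})(X)\leq(k+1)^r$. It follows that $\tau_{AB}^{\otimes k}(Y\otimes X)\leq(k+1)^r\tau_A^{\otimes k}(Y)$ for all $Y>0$ on $k$ copies of $A$.

Inserting $Y\otimes X$ into Equation \eqref{eq:measured} and optimizing over $X$ and $Y$ gives
\begin{align}
kD(\omega\otimes\rho\|\tau_{AB})\geq\DM\big(\omega^{\otimes k}\big\|\tau_A^{\otimes k}\big)+m_k-r\log(k+1)\,.
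\end{align}
Divide by $k$ and let $k\to\infty$, using Lemma \ref{lem:pinching} and Equation \eqref{eq:operational}.
\end{proof}

Applied to elements of $\cT_{n+1}$, the lemma gives $d_{n+1}\geq d_n+E$ for $n\geq0$, with $d_0:=0$. Thus $\delta_n$ is non-negative and non-decreasing. Equation \eqref{eq:sandwich} gives $\delta_n\leq\log(1+nE)+4$. These are the bounds of Theorem \ref{thm:speed}(i).

\subsection{Upper bound in finite dimension}

From now on $\fM$ is a matrix algebra and $\cT$ is closed. The convex set $\cT$ contains a state $\sigma_0$ of maximal support. By Condition \eqref{eq:C} this support contains those of all $\rho\in\cS$. Restricting to it does not change $d_n$, so we may assume $\sigma_0\geq\lambda1$ with $\lambda>0$. In particular $E\leq d_1\leq\log(1/\lambda)$. The infima in Equations \eqref{eq:dn} and \eqref{eq:sandwich} are attained by compactness and lower semi-continuity.

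We first show that the logarithm of an optimal mixture has variance $O(n)$. The proof combines the first-order optimality condition, which is also the starting point of \cite{BRT25}, with the Efron--Stein argument \cite{ES81}.

\begin{lemma}\label{lem:variance}
Let $\tau>0$ minimize $D(\rho^{\otimes n}\|\cdot)$ over $\cT_n$. Let $\tau_A$ be its marginal on the first $n-1$ copies and $V:=\log\tau-\log\tau_A\otimes1$. Then $\tr[\rho^{\otimes n}V^2]\leq1/\lambda$, and the variance of $\log\tau$ in the state $\rho^{\otimes n}$ is at most $n/\lambda$.
\end{lemma}

\begin{proof}
The derivative of the logarithm at $\tau$ is the positive map $\Lambda(K):=\int_0^\infty(\tau+s)^{-1}K(\tau+s)^{-1}\dd s$, and $\Lambda(\tau)=1$. Write $\tau=\sum_i\mu_i\sigma_i^{\otimes n}$. The curve $\sum_i\mu_i((1-u)\sigma_i+u\sigma_0)^{\otimes n}$ stays in $\cT_n$ for $u\in[0,1]$. Differentiating at $u=0$ and using minimality and permutation symmetry, we obtain
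\begin{align}\label{eq:firstorder}
\tr\big[\rho^{\otimes n}\Lambda(\tau_A\otimes\sigma_0)\big]\leq1\,.
\end{align}

Let $Q:=\tau_A\otimes1$ and $K:=Q-\tau$. Since $\sigma_i\leq1$, we have $0\leq K\leq Q$, and Equation \eqref{eq:firstorder} gives $\tr[\rho^{\otimes n}\Lambda(K)]\leq1/\lambda$. Moreover $-V=\int_0^\infty(Q+s)^{-1}K(\tau+s)^{-1}\dd s$. The Cauchy--Schwarz inequality yields for all vectors $v,w$
\begin{align}
|\langle w,Vv\rangle|^2\leq\Big\langle w,\int_0^\infty(Q+s)^{-1}Q(Q+s)^{-1}\dd s\;w\Big\rangle\,\langle v,\Lambda(K)v\rangle=\|w\|^2\langle v,\Lambda(K)v\rangle\,.
\end{align}
Thus $V^2\leq\Lambda(K)$, which proves the first claim.

Let $\xi$ purify $\rho$, set $\Xi:=\xi^{\otimes n}$, and let $\Pi_l$ project the $l$-th purified copy onto $\xi$. These projections commute, so $1-\prod_l\Pi_l\leq\sum_l(1-\Pi_l)$. By symmetry, the variance of $\log\tau$ is therefore at most
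\begin{align}
n\|(1-\Pi_n)(\log\tau)\Xi\|^2=n\|(1-\Pi_n)V\Xi\|^2\leq n/\lambda\,.
\end{align}
\end{proof}

\begin{proposition}\label{prop:upper}
We have $d_n\leq m_n+\frac12\log n+O(1)$, where the constant depends only on $\lambda$ and the dimension.
\end{proposition}

\begin{proof}
Let $n\geq2$, and choose $\rho\in\cS$ and $\tau_1\in\cT_n$ with $\DM(\rho^{\otimes n}\|\tau_1)=m_n$. The set $\cT':=(1-\frac1n)\cT+\frac1n\sigma_0$ is a closed convex subset of $\cT$. It contains $\sigma_0$ and consists of full-rank states. Let $\tau_2$ minimize $D(\rho^{\otimes n}\|\cdot)$ over $\cT'_n$. As $(1-\frac1n)^n\geq\frac14$, some element of $\cT'_n$ dominates $\tau_1/4$. Lemma \ref{lem:pinching} and $\delta_n\geq0$ now give
\begin{align}\label{eq:mean}
nE\leq D\big(\rho^{\otimes n}\big\|\tau_2\big)\leq\varphi(nE)+\log4\,.
\end{align}

Let $\tau:=(\tau_1+\tau_2)/2$. Denote by $\Delta,L$ and $\Delta_2,L_2$ the modular operators and random variables of the pairs $(\rho^{\otimes n},\tau)$ and $(\rho^{\otimes n},\tau_2)$. By Lemma \ref{lem:facts}(d), the standard deviation of $L_2$ is at most the sum of those of $\log\rho^{\otimes n}$ and $\log\tau_2$ in the state $\rho^{\otimes n}$. Both are $O(\sqrt n)$, the latter by Lemma \ref{lem:variance} applied to $\cT'$. With Equation \eqref{eq:mean} we get $\bE|L_2-nE|=O(\sqrt n)$.

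We have $\Delta\geq\Delta_2/2$ on their common support. The function $\log(1+u/x)=\int_0^u(x+s)^{-1}\dd s$ is operator decreasing in $x$. Therefore
\begin{align}
\bE(L-nE)_+\leq\bE\log\big(1+e^{L-nE}\big)\leq\bE\log\big(1+2e^{L_2-nE}\big)=O(\sqrt n)\,.
\end{align}
Since $\bE L\geq d_n\geq nE$, also $\bE|L-nE|\leq2\bE(L-nE)_+=O(\sqrt n)$. Applying Lemma \ref{lem:entropy} to $|J-\lfloor nE\rfloor|$, and adding $\log2$ for the sign, gives $H(J)\leq\frac12\log n+O(1)$.

Finally, $\tau\geq\tau_1/2$ implies $\DM(\rho^{\otimes n}\|\tau)\leq m_n+\log2$. The second part of Lemma \ref{lem:pinching} completes the proof.
\end{proof}

As $m_n\leq nE$, this is the upper bound of Theorem \ref{thm:speed}(ii).

\subsection{Lower bound in finite dimension}

Now let all states in $\cS$ have full rank. By compactness, $\rho\geq\kappa1$ on $\cS$ for some $\kappa>0$. Theorem \ref{thm:speed}(iii) is the following statement.

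\begin{proposition}\label{prop:lower}
For all $n\geq1$ we have $\delta_1\leq C\sqrt{n(\delta_{n+1}-\delta_n)}$, where $C$ depends only on $\kappa$ and $\lambda$.
\end{proposition}

The proof has three steps. If the increment is small, then the unitary group generated by the logarithm of an optimal mixture hardly entangles the last copy with the others. Next, a Mandelstam--Tamm type estimate \cite{MT45} shows that the last copy then evolves with an almost constant Hamiltonian. Analytic continuation finally turns this Hamiltonian into a single state of $\cT$ with relative entropy close to $E$. The first step uses resolvents as in stability results for data processing \cite{CV20}. The last step is in the spirit of the interpolation method of \cite{SBT17}.

\begin{proof}
Constants $C$ depend only on $\kappa$ and $\lambda$ and may change from line to line. Let $\gamma:=\delta_{n+1}-\delta_n\geq0$. Let $\rho\in\cS$ and $\tau_{AB}=\sum_i\mu_i\sigma_i^{\otimes(n+1)}$ attain $d_{n+1}$, where $A$ denotes the first $n$ copies and $B$ the last. Since $\rho>0$ and $d_{n+1}<\infty$, we have $\tau_{AB}>0$. As $D(\rho^{\otimes n}\|\tau_A)\geq d_n$,
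\begin{align}\label{eq:increment}
D\big(\rho^{\otimes(n+1)}\big\|\tau_{AB}\big)-D\big(\rho^{\otimes n}\big\|\tau_A\big)\leq E+\gamma\,.
\end{align}
Let $\xi_A$ purify $\rho^{\otimes n}$ and define the isometry $Wv:=\xi_A\otimes v$ on the Hilbert space of $B$. Omitting identity operators, we set
\begin{align}
Y(t):=\tau_A^{-it}\tau_{AB}^{it}\,,\qquad U(t):=W^*Y(t)W\,,\qquad r(t):=\|1-U(t)^*U(t)\|^{1/2}\,.
\end{align}
Here $Y(t)$ is unitary and $U(t)$ is a contraction on $B$. Since $U(t)$ is a square matrix, $U^*U$ and $UU^*$ have the same spectrum. Hence
\begin{align}\label{eq:leak}
\|(1-WW^*)Y(t)W\|=\|W^*Y(t)(1-WW^*)\|=r(t)\,.
\end{align}

\emph{Step 1.} Let $A'$ be a second copy of $A$, and consider the states $P:=\tau_{AB}\otimes\tau_{A'}$ and $Q:=\tau_{A'B}\otimes\tau_A$ on $AA'B$. Lemma \ref{lem:chain} applies to $(P+Q)/2$ with auxiliary system $AA'$ and marginal $\tau_A\otimes\tau_{A'}$. So the relative entropy of $\rho^{\otimes(2n+1)}$ to $(P+Q)/2$ is at least $2D(\rho^{\otimes n}\|\tau_A)+E$. By Equation \eqref{eq:increment}, its relative entropies to $P$ and to $Q$ exceed this number by at most $\gamma$.

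Let $\Xi$ purify $\rho^{\otimes(2n+1)}$, and put $R:=(P+s)^{-1}$ and $R':=(Q+s)^{-1}$. We have
\begin{align}
\frac{R+R'}{2}-\Big(\frac{P+Q}{2}+s\Big)^{-1}=\frac12(R-R')(R+R')^{-1}(R-R')\geq\frac s4(R-R')^2\,.
\end{align}
Integration over $s$ gives
\begin{align}\label{eq:gain}
\gamma\geq\Big\langle\Xi,\Big(\log\frac{P+Q}{2}-\frac{\log P+\log Q}{2}\Big)\Xi\Big\rangle\geq\frac14\int_0^\infty\|s(R-R')\Xi\|^2\,\frac{\mathrm ds}{s}\,.
\end{align}
For $x>0$ and real $t\neq0$,
\begin{align}
\int_0^\infty s^{it}\Big(\frac1{x+s}-\frac1{1+s}\Big)\dd s=\frac{i\pi(x^{it}-1)}{\sinh\pi t}\,.
\end{align}
By Plancherel's theorem in the variable $\log s$, the right-hand side of Equation \eqref{eq:gain} equals
\begin{align}
\frac\pi8\int_{\mathbb R}\frac{\|(P^{it}-Q^{it})\Xi\|^2}{\sinh^2\pi t}\dd t\,.
\end{align}
Multiplication by the unitary $\tau_A^{-it}\otimes\tau_{A'}^{-it}$ turns $P^{it}$ and $Q^{it}$ into $Y(t)$ acting on $AB$ and on $A'B$, respectively. Taking the expectations over $A$ and $A'$ separately, we find
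\begin{align}
\|(P^{it}-Q^{it})\Xi\|^2=2\tr\big[\rho\,(1-U(t)^*U(t))\big]\geq2\kappa\,r(t)^2\,.
\end{align}
Thus $\int_{\mathbb R}r(t)^2\sinh^{-2}(\pi t)\dd t\leq C\gamma$. By the Cauchy--Schwarz inequality,
\begin{align}\label{eq:rsmall}
\Big|\int_0^tr(u)\dd u\Big|\leq C\sqrt\gamma\,e^{\pi|t|}\,.
\end{align}

\emph{Step 2.} Define
\begin{align}
V:=\log\tau_{AB}-\log\tau_A\,,\qquad K:=W^*VW\,,\qquad G:=\log\tau_A-\tr[\rho^{\otimes n}\log\tau_A]\,.
\end{align}
Lemma \ref{lem:variance}, applied to $n+1$ copies, gives
\begin{align}
\|K\|^2\leq\|VW\|^2\leq\kappa^{-1}\tr[\rho\,W^*V^2W]\leq(\kappa\lambda)^{-1}\,.
\end{align}
The norm $\|GW\|$ is the standard deviation of $\log\tau_A=\log\tau_{AB}-V$. So the same lemma gives $\|GW\|\leq C\sqrt n$. Note also that $W^*GW=0$.

Differentiating yields $\dot Y=-i[G,Y]+iYV$. With $\Pi:=1-WW^*$ it follows that
\begin{align}
\dot U-iUK=-iW^*G\,\Pi YW+iW^*Y\Pi\,GW+iW^*Y\Pi\,VW\,.
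\end{align}
By Equation \eqref{eq:leak}, this has norm at most $C\sqrt n\,r(t)$. Since $U(0)=1$, Equation \eqref{eq:rsmall} gives
\begin{align}\label{eq:group}
\big\|U(t)e^{-itK}-1\big\|\leq C\sqrt{n\gamma}\,e^{\pi|t|}\,.
\end{align}

\emph{Step 3.} Let $g(z):=\pi^{-1/2}e^{(z-1/2)^2}$ and $F(z):=W^*\tau_A^{-z}\tau_{AB}^zWe^{-zK}$. The function $F$ is entire and bounded on vertical strips, and $g$ has Gaussian decay there. Cauchy's theorem gives $\int_{\mathbb R}g(it)\dd t=1$ and
\begin{align}
Z:=\int_{\mathbb R}g(it)F(it)\dd t=\int_{\mathbb R}\frac{e^{-t^2}}{\sqrt\pi}F\big(\tfrac12+it\big)\dd t\,.
\end{align}
The first expression and Equation \eqref{eq:group} show that $\|Z-1\|\leq C\sqrt{n\gamma}$. As $\|K\|\leq C$, we also have
\begin{align}\label{eq:x}
\big\|e^{-K/2}Ze^{K/2}-1\big\|\leq x:=C_1\sqrt{n\gamma}
\end{align}
for some $C_1\geq1$ that depends only on $\kappa$ and $\lambda$.

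To use the second expression, observe that $WW^*\leq1$ implies
\begin{align}
F\big(\tfrac12+it\big)e^KF\big(\tfrac12+it\big)^*\leq W^*\tau_A^{-\frac12-it}\tau_{AB}\,\tau_A^{-\frac12+it}W=\sum_jw_j(t)\sigma_j\,,
\end{align}
where $w_j(t):=\mu_j\tr\big[\rho^{\otimes n}\tau_A^{-1/2-it}\sigma_j^{\otimes n}\tau_A^{-1/2+it}\big]$. These weights are non-negative and sum to one. The map $Z\mapsto Ze^KZ^*$ is operator convex, so averaging over $t$ gives $Ze^KZ^*\leq\bar\sigma$ for a convex combination $\bar\sigma\in\cT$ of the $\sigma_j$.

Suppose that $x\leq\frac12$. Then Equation \eqref{eq:x} implies $\bar\sigma\geq(1-x)^2e^K$, and therefore
\begin{align}
d_1\leq D(\rho\|\bar\sigma)\leq\tr[\rho(\log\rho-K)]+4x\,.
\end{align}
The trace is exactly the left-hand side of Equation \eqref{eq:increment}. Hence $\delta_1\leq\gamma+4x\leq5x$. If instead $x>\frac12$, then $\delta_1\leq\log(1/\lambda)\leq2x\log(1/\lambda)$. In both cases the claim follows.
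\end{proof}

\section{Examples and extensions}\label{sec:examples}

The first two examples complete the proof of Theorem \ref{thm:speed}. Both have a pure null state with
\begin{align}\label{eq:Psi}
\rho^{\otimes k}=|\Psi\rangle\langle\Psi|\quad\text{and}\quad\Psi=\sum_j\sqrt{q_j}\,e_j\,,
\end{align}
where $e_j$ is a unit vector with total excitation number $j$. For a pure state, $D(\rho^{\otimes k}\|\tau)=-\langle\Psi,(\log\tau)\Psi\rangle$, and Lemma \ref{lem:spread} bounds this from below.

\subsection{A qubit example}

\begin{description}
\item[Null hypothesis:] the fixed state $\rho=|+\rangle\langle+|$.
\item[Alternative hypothesis:] the closed convex set $\cT$ of full-rank states
\begin{align}
\sigma_z:=\begin{pmatrix}4/5&z\\\bar z&1/5\end{pmatrix}\quad\text{with}\quad z\in\mathbb C,\;|z|\leq\frac2{15}\,.
\end{align}
\end{description}

\begin{proposition}
For this problem $E=\log\frac{15}{8}$ and $-6\leq\delta_n-\frac12\log n\leq1$ for all $n$.
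\end{proposition}

\begin{proof}
For $k=n$ in Equation \eqref{eq:Psi}, the $e_j$ are the Dicke states and $q$ is binomial with mean $n/2$. We use the standard bounds $\max_jq_j\leq n^{-1/2}$ and $H(q)\leq\frac12\log n+1$.

Let $\Gamma:=\mathrm{diag}(1,2)$ and $b:=16/15$. The matrix $\Gamma\sigma_z\Gamma/b$ has diagonal entries $\frac34$ and eigenvalues $\frac34\pm u$, where $u=15|z|/8\leq\frac14$. Taking the trace of its $n$-th tensor power over the symmetric subspace gives
\begin{align}
b^{-n}\sum_j4^j\langle e_j,\sigma_z^{\otimes n}e_j\rangle=\frac{(\frac34+u)^{n+1}-(\frac34-u)^{n+1}}{2u}\leq2\,.
\end{align}
The inequality holds because the middle expression is a polynomial in $u$ with non-negative coefficients, and so is largest at $u=\frac14$. Lemma \ref{lem:spread} therefore applies to $\tau/(2b^n)$ for every $\tau\in\cT_n$. It gives $d_n\geq n\log\frac{15}{8}+\frac12\log n-6$.

Conversely, for $z=\frac2{15}e^{-i\theta}$ the matrix $\Gamma\sigma_z\Gamma/b$ dominates the projection onto $(|0\rangle+e^{i\theta}|1\rangle)/\sqrt2$. The uniform average of $\sigma_z^{\otimes n}$ over $\theta$ thus dominates $b^n\sum_j4^{-j}q_j|e_j\rangle\langle e_j|$. This gives $d_n\leq n\log\frac{15}{8}+H(q)$, and Theorem \ref{thm:main} identifies $E$.
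\end{proof}

In this example $d_n/n<d_1$ for large $n$. For fixed $n$ both sides are continuous in $\rho$, so the inequality persists for nearby full-rank null states. These have $\delta_1>0$, which shows that the second case of Theorem \ref{thm:speed}(iii) occurs.

\subsection{A bosonic example}

Fix $n\geq1$ and $E_0>0$. The geometric distribution on $\{0,1,\dots\}$ with mean $m:=nE_0/\log4$ is infinitely divisible, so it is the $n$-fold convolution of a distribution $p$. Let the Hilbert space have the orthonormal basis $|0\rangle,|1\rangle,\dots$ and one further vector $|{*}\rangle$.

\begin{description}
\item[Null hypothesis:] the fixed pure state with vector $\sum_j\sqrt{p_j}\,|j\rangle$.
\item[Alternative hypothesis:] the closed convex set $\cT$ of all states with $\sum_j4^j\langle j|\sigma|j\rangle\leq1$.
\end{description}

\begin{proposition}
This problem satisfies Condition \eqref{eq:C} and has $E=E_0$ and $\delta_n\geq\log(1+nE)-6$.
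\end{proposition}

\begin{proof}
For $k$ copies, $q$ in Equation \eqref{eq:Psi} is the $k$-fold convolution of $p$, with mean $kE_0/\log4$. Every $\tau\in\cT_k$ satisfies $\sum_j4^j\langle e_j,\tau e_j\rangle\leq1$. Lemma \ref{lem:spread} gives
\begin{align}\label{eq:boson}
d_k\geq kE_0-\log\max_jq_j-4-\log2\,.
\end{align}

Let $v_\theta:=\sum_j2^{-j}\sqrt{p_j}\,e^{ij\theta}|j\rangle$ and $\sigma_\theta:=|v_\theta\rangle\langle v_\theta|+(1-\|v_\theta\|^2)|{*}\rangle\langle{*}|\in\cT$. The uniform average of $\sigma_\theta^{\otimes k}$ lies in $\bar\cT_k$ and dominates $\sum_j4^{-j}q_j|e_j\rangle\langle e_j|$. Its relative entropy from $\rho^{\otimes k}$ is thus at most $kE_0+H(q)$, which is $kE_0+O(\log k)$ by Lemma \ref{lem:entropy}. For $k=1$ the average lies in $\cT$, so Condition \eqref{eq:C} holds.

Theorem \ref{thm:main} and Equation \eqref{eq:boson} now give $E=E_0$. For $k=n$ we have $\max_jq_j=1/(1+m)$, and $\log(1+m)\geq\log(1+nE_0)-\log\log4$. Inserting this into Equation \eqref{eq:boson} proves the claim.
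\end{proof}

\subsection{Closures are necessary}\label{sec:closures}

For $j\geq2$, let $P_j$ and $Q_j$ be the distributions on the two points $(j,0),(j,1)$ with $P_j(j,1)=1/j$ and $Q_j(j,1)=e^{-j}/j$. Let $\cS$ and $\cT$ consist of all countable mixtures of the $P_j$ and of the $Q_j$, respectively. These sets are closed and convex. Mixtures with equal weights have relative entropy at most one, so only the compactness in Condition \eqref{eq:C} fails.

For fixed $n$ we have $\|P_j^{\otimes n}-Q_j^{\otimes n}\|_1\to0$ as $j\to\infty$, and hence $E=0$. On the other hand, the function $X(j,b):=e^{jb}$ satisfies $\sigma(X)\leq\frac32$ on $\cT$ and $\rho(\log X)=1$ on $\cS$. Inserting truncations of $X^{\otimes n}$ into Equation \eqref{eq:measured} gives $d_n/n\geq1-\log\frac32>0$ for all $n$.

\subsection{Measurements on few copies}

The test in Lemma \ref{lem:achievability} never measures more than $k$ copies jointly, and it achieves every rate below $m_k/k$. Under Condition \eqref{eq:C} and for convex $\cT$, Equation \eqref{eq:sandwich} and $d_k\geq kE$ give
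\begin{align}
\frac{m_k}{k}\geq E-\frac{\log(1+kE)+4}{k}\,.
\end{align}
So the block size needed to come within a given distance of the optimal exponent does not depend on the dimension. For closed $\cT$ in finite dimension, Proposition \ref{prop:upper} improves the loss to $(\frac12\log k+O(1))/k$.

\section{Conclusion}\label{sec:conclusion}

With weak$^*$ closures, the composite Stein's lemma and its strong converse hold for arbitrary sets of normal states. Under Condition \eqref{eq:C} and for convex alternatives, we found the optimal worst-case speed of the regularization, both in general and in fixed finite dimension.

Two questions remain. First, we proved the dichotomy of Theorem \ref{thm:speed}(iii) only for full-rank null states in finite dimension. Otherwise our only general lower bound is $\delta_n\geq\delta_1$, and we do not know whether $\delta_n$ can be positive and bounded. Second, we do not know whether $\delta_n/\log n$ always converges in finite dimension, nor which limits between $0$ and $\frac12$ occur. We also stress that Theorem \ref{thm:speed} concerns the convergence of the entropic formula and not that of $\zeta(n,\eps)$.

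\appendix

\section{Some Lemmas}\label{app}

We begin with three known results. The first is Sion's minimax theorem \cite{Sion58}, in the form that we need.

\begin{lemma}\label{lem:sion}
Let $\mathcal X$ and $\mathcal Y$ be convex subsets of topological vector spaces, one of them compact. Let $f:\mathcal X\times\mathcal Y\to\mathbb R$ be concave and upper semi-continuous in $x$, and convex and lower semi-continuous in $y$. Then $\sup_x\inf_yf=\inf_y\sup_xf$.
\end{lemma}

The following properties of Araki's relative entropy can be found in \cite{Araki77} and \cite[Chapter 5]{OP93}.

\begin{lemma}\label{lem:facts}
Let $\omega,\tau$ be normal states on a von Neumann algebra $\fM$ in standard form. Let $\xi$ be the vector representing $\omega$, let $p$ be the support projection of $\omega$, and let $\Delta=\Delta_{\tau,\omega}\geq0$ be the relative modular operator.
\begin{enumerate}[(a)]
\item $\Delta$ vanishes on $(\fM\xi)^\perp$, the space $\fM\xi+(\fM\xi)^\perp$ is a core for $\Delta^{1/2}$, and $\|\Delta^{1/2}a\xi\|^2=\tau(apa^*)$ for $a\in\fM$.
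\item If $L\in(-\infty,\infty]$ has the spectral distribution of $-\log\Delta$ in $\xi$, then $\bE e^{-L}\leq1$ and $D(\omega\|\tau)=\bE L$.
\item $D$ is additive on tensor products, decreasing in its second argument, and monotone under restriction to subalgebras.
\item For matrices, $\xi=\omega^{1/2}$ and $\Delta(Z)=\tau Z\omega^{-1}$ on the Hilbert--Schmidt space, with the inverse taken on the support. If $\tau>0$, then $(-\log\Delta)\xi=(\log\omega-\log\tau)\xi$.
\end{enumerate}
For arbitrary states, $D$ is defined through their normal extensions to the bidual. This agrees with the above on normal states.
\end{lemma}

Restricting to the commutative algebra generated by $X$ and using the classical variational formula gives $\omega(\log X)-\log\tau(X)\leq D(\omega\|\tau)$, that is, $\DM\leq D$.

The next bound holds because the geometric distribution has the largest entropy for a given mean \cite[Chapter 12]{CT06}.

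\begin{lemma}\label{lem:entropy}
A random variable with values in $\{0,1,\dots\}$ and mean $m$ has entropy at most $\log(1+m)+1$.
\end{lemma}

We need the following minimax statement. Its first part is a non-commutative version of the weak$^*$ duality in \cite{RLRR26}.

\begin{lemma}\label{lem:minimax}
Let $\omega$ be a state on $\fM^{\otimes n}$ and $g:=\sup_{X\in\cP_n}\omega(\log X)$. Then $g=\inf_{\tau\in\bar\cT_n}\DM(\omega\|\tau)$. If $\omega$ is normal and $D(\omega\|\tau_0)<\infty$ for some $\tau_0\in\cT_n$, then also $g=\inf_{\tau\in\cT_n}\DM(\omega\|\tau)$.
\end{lemma}

\begin{proof}
Let $f(X,\tau):=\omega(\log X)+1-\tau(X)$. Rescaling $X$ shows that $\sup_{X>0}\inf_\tau f=g$, whether $\tau$ ranges over $\cT_n$ or $\bar\cT_n$. The function $f$ is concave and norm continuous in $X$, and affine and weak$^*$ continuous in $\tau$. As $\bar\cT_n$ is compact, Lemma \ref{lem:sion} gives the first claim.

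For the second claim, note that $g\leq D(\omega\|\tau_0)<\infty$, and fix $\eta\in(0,\frac12)$ and $c>1$. The set $\{X\,|\,\eta\leq X\leq c\}$ is convex and $\sigma$-weakly compact. On it, $\omega(\log X)$ is concave and $\sigma$-strongly continuous, hence $\sigma$-weakly upper semi-continuous. By Lemma \ref{lem:sion} there is $\tau_c\in\cT_n$ with $f(X,\tau_c)\leq g+\eta$ on this set.

Let $\tau:=(1-\eta)\tau_c+\eta\tau_0$, and take any $X>0$ with $\tau(X)=1$. For $X':=\min\{X+\eta,c\}$ we have
\begin{align}
\log X\leq\log X'+\log(1+X/c)\quad\text{and}\quad\omega(\log X')\leq g+\eta+\tau_c(X')-1\leq g+4\eta\,.
\end{align}
To bound the remaining term, let $\Delta$ and $L$ belong to the pair $(\omega,\tau_0)$. Set $Y:=\eta^2X$, $u:=1/(\eta^2c)$ and $a:=Y(1+sY)^{-1}$ for $s>0$. Expanding $\|(\Delta+s)^{1/2}a\xi-(\Delta+s)^{-1/2}\xi\|^2\geq0$ and using $sa\leq1$ gives
\begin{align}
\langle\xi,(\Delta+s)^{-1}\xi\rangle\geq2\omega(a)-s\,\omega(a^2)-\tau_0(a^2)\geq\omega(a)-\tau_0(a^2)\,.
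\end{align}
We integrate over $s\in(0,u)$. Since $\int_0^ua\dd s=\log(1+X/c)$, $\int_0^ua^2\dd s\leq Y$ and $\tau_0(Y)\leq\eta$, this yields
\begin{align}
\omega\big(\log(1+X/c)\big)\leq\eta+\bE\log\big(1+ue^L\big)\,.
\end{align}
The last term does not depend on $X$. It tends to zero as $c\to\infty$ by dominated convergence, because $\bE L_+<\infty$. For large $c$ we thus have $\DM(\omega\|\tau)\leq g+6\eta$. The reverse inequality follows from the first claim.
\end{proof}

The last lemma supplies the lower bounds in Section \ref{sec:examples}.

\begin{lemma}\label{lem:spread}
Let $\Psi=\sum_{j\geq0}\sqrt{q_j}\,e_j$ with orthonormal $e_j$ and a distribution $q$ of finite mean $m$. Set $q_*:=\max_jq_j$. If a bounded operator $\tau\geq0$ satisfies $\sum_j4^j\langle e_j,\tau e_j\rangle\leq1$, then
\begin{align}
-\langle\Psi,(\log\tau)\Psi\rangle\geq m\log4-\log q_*-4-\log2\,.
\end{align}
\end{lemma}

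\begin{proof}
Let $t_j:=\langle e_j,\tau e_j\rangle$, with $t_j=0$ beyond the range of a finite family, and let $h(s):=\langle\Psi,(\tau+s)^{-1}\Psi\rangle$. The left-hand side equals $\int_0^\infty[h(s)-(1+s)^{-1}]\dd s$. As $\langle\Psi,\tau\Psi\rangle\leq\sum_jt_j\leq1$, Jensen's inequality shows that the integrand is non-negative. It therefore suffices to prove $\int_0^1h(s)\dd s\geq m\log4-\log q_*-4$.

Set $\Psi_j:=\sum_{i\geq j}\sqrt{q_i}\,e_i$ and $c_j:=\sum_{l\geq0}2^{-l}\big(2^{j+l}\sqrt{t_{j+l}}\big)$. The triangle inequality gives $\langle\Psi_j,\tau\Psi_j\rangle\leq q_*4^{-j}c_j^2$, and Young's convolution inequality gives $\sum_jc_j^2\leq4$. Using $h(s)\geq2\,\mathrm{Re}\langle v,\Psi\rangle-\langle v,(\tau+s)v\rangle$ with $v=\Psi_j/s$, we get
\begin{align}
h(s)\geq\frac{\|\Psi_j\|^2}{s}-\frac{q_*4^{-j}c_j^2}{s^2}\,.
\end{align}
We integrate this with $j=0$ over $(q_*,1]$, and with each $j\geq1$ over $(q_*4^{-j},q_*4^{1-j}]$. The negative term contributes at most $c_j^2$ on the $j$-th interval. Since $\sum_{j\geq1}\|\Psi_j\|^2=m$, the claim follows.
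\end{proof}

\end{document}
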